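\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\muh}{\hat\mu_n}
\newcommand{\Gt}{G_\tau}
\newcommand{\F}{\mathcal F}

\title{Sharp Hoeffding and Bernstein Inequalities under Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove sharp Hoeffding and Bernstein inequalities for the inverse probability of censoring weighted (IPCW) mean with Kaplan--Meier weights. Let $\Gt$ be the probability that the censoring time reaches the end of the study. For a function with values in $[0,1]$, the probability of overestimating the mean by $s$ is at most $(1-\Gt+\Gt e^{-2s^2})^n$. A refinement gives the exact worst-case exponent for every $\Gt$ and every $s\le0.372$. We also show that the error exceeds $\sqrt{2\sigma^2\eta/n}+\eta/(n\Gt)$ with probability at most $e^{-\eta}$, where $\sigma^2$ is the asymptotic variance, and that both constants are optimal. A stronger form of this inequality can be used even when $\Gt=0$. The bounds hold for every sample size and allow ties. We close with an application to empirical risk minimization.
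\end{abstract}

\section{Introduction}

The inequalities of Hoeffding and Bernstein control the error of a sample mean at every sample size \citep{Hoeffding63,BLM13}. They also agree with the limit theory. Bernstein's bound has the variance of the central limit theorem, and the entropy form of Hoeffding's bound has the worst-case large deviation exponent. Both are basic tools in the analysis of empirical risk minimization (ERM).

With right-censored data, the usual substitute for the sample mean is the IPCW estimator, which weights each observed failure by the inverse of an estimated probability of remaining uncensored \citep{RR92,BT00}. Each weight depends on the whole sample, so the classical inequalities do not apply.

The closest earlier work is that of \citet{Goldberg19}, who proved Hoeffding-type and Bernstein-type inequalities for this estimator and asked for sharper ones. His proofs use the uniform bound of \citet{Bitouze99} for the Kaplan--Meier estimator (see also \citealp{Wellner07}). The results inherit a large universal constant from that bound, and they contain negative powers of the probability of being at risk at the end of the study. \citet{ACP22} allowed the censoring to depend on covariates, with unspecified constants that depend on lower bounds for both survival functions. For a single survival probability, \citet{CP26} obtained a sub-Gaussian bound and an empirical Bernstein bound, again under a lower bound on the at-risk probability. Time-uniform bounds are studied by \citet{HZR26}, for a known censoring law, and by \citet{MP26}. The large and moderate deviation results of \citet{Dinwoodie93} and \citet{GZ11} are asymptotic.

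Here we determine the best constants. Our Hoeffding-type inequality has no prefactor, and its exponent cannot be improved for any deviation up to $37\%$ of the range of the function. Our Bernstein-type inequality has the exact asymptotic variance, the optimal linear term, and no remainder. Neither involves the at-risk probability at the end of the study. The proofs never compare the estimated weights with the true ones. They carry a tail bound backwards in time, for all sample sizes at once, through the redistribute-to-the-right algorithm of \citet{Efron67}.

Section~\ref{sec:ipcw} defines the estimator. Section~\ref{sec:ineq} states the inequalities and their optimality. Section~\ref{sec:erm} treats ERM, and Section~\ref{sec:end} lists open questions. The Appendix contains the proofs.

\section{The IPCW Estimator}\label{sec:ipcw}

We first recall the uncensored case. Let $(T_i,Z_i)$, $i=1,\dots,n$, be i.i.d.\ copies of a failure time $T$ and a covariate $Z$. Throughout, $f(t,z)$ is a bounded measurable function and $\mu(f)=E f(T,Z)$. If $a\le f\le b$ with $a<b$, the sample mean $\bar\mu_n(f)$ satisfies, for $s,\eta>0$,
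\begin{align}
P\big(\bar\mu_n(f)-\mu(f)\ge (b-a)s\big)&\le e^{-2ns^2},\label{eq:H}\\
P\Big(\bar\mu_n(f)-\mu(f)>\sqrt{\frac{2\Var(f)\eta}{n}}+\frac{(b-a)\eta}{3n}\Big)&\le e^{-\eta}\label{eq:B}
\end{align}
\citep[Theorems 2.8 and 2.10]{BLM13}.

Under right censoring we observe i.i.d.\ copies of $(U,\delta,Z)$, where $U=\min\{T,C\}$, $\delta=\mathbf 1\{T\le C\}$, and $C\ge0$ is the censoring time. Write $S(t)=P(T>t)$, $G(t)=P(C>t)$ and $H(t)=P(U>t)$. Their left limits at the end of the study $\tau\in(0,\infty)$ are denoted by $S_\tau$, $\Gt$ and $H_\tau$. We make two assumptions.
\begin{itemize}
\item[(A1)] $C$ is independent of $(T,Z)$.
\item[(A2)] $0\le T\le\tau$, and $H(t)>0$ for every $t<\tau$.
\end{itemize}
These are weaker than the assumptions of \citet{Goldberg19}, who also requires $H_\tau>0$ and $P(T=C)=0$.

The Kaplan--Meier estimator of $G$ and the IPCW estimator of $\mu(f)$ are
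\begin{equation}\label{eq:est}
\hat G_n(t)=\prod_{t'\le t}\frac{\#\{i:T_i>t',\,C_i>t'\}}{\#\{i:T_i>t',\,C_i\ge t'\}},
\qquad
\muh(f)=\frac1n\sum_{i:\,\delta_i=1}\frac{f(T_i,Z_i)}{\hat G_n(T_i-)}.
\end{equation}
The product runs over the distinct observed censoring times, and both counts are observable. As usual, failures precede censorings at tied times.

The weights in \eqref{eq:est} can be computed as follows \citep{Efron67,SD01}. Every subject starts with mass $1/n$. A subject who fails keeps its current mass. A subject who is censored passes its mass, in equal parts, to the subjects still under observation; if there are none, the mass is lost. Indeed, at each censoring time this rule divides the mass of every remaining subject by the corresponding factor of $\hat G_n$. Thus $\muh(f)$ is a weighted average in which lost mass has the value $0$.

We need notation for the variance. For $0\le t<\tau$ let
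\[
m(t)=E[f(T,Z)\mid T>t],\qquad V(t)=S(t)\Var\big(f(T,Z)\mid T>t\big),
\]
and let $\Gamma$ be the measure on $[0,\tau)$ with $\Gamma[0,t]=1/G(t)-1$. Define
\begin{equation}\label{eq:sigma}
\sigma_f^2=\Var(f)+\int_{[0,\tau)}V\,d\Gamma .
\end{equation}
Under the usual conditions this is the asymptotic variance of $\sqrt n\,\muh(f)$ \citep{BT00}.\footnote{Equation (5) of \citet{Goldberg19} is printed with the first argument of $f$ equal to the integration variable. It should be $T$, as in \eqref{eq:sigma}.} Next, let $\bar f(t)=\max\{0,\sup_{t\le t'\le\tau,\,z}f(t',z)\}$ and, with $G(0-)=1$,
\begin{equation}\label{eq:c}
c_f=\sup_{0\le t<\tau}\Big\{\frac{\bar f(t)}{G(t-)}-\int_{[0,t)}m\,d\Gamma-\mu(f)\Big\}\ \ge0 .
\end{equation}
With $f(t,z)$ in place of $\bar f(t)$, the expression in braces is the influence function of the estimator at a failure $(t,z)$. The proofs use only the definitions \eqref{eq:sigma} and \eqref{eq:c}, not these interpretations.

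Since $V(t)=\min_cE[(f-c)^2\mathbf 1\{T>t\}]$, the function $V$ is nonincreasing and at most $\Var(f)$. If $a\le f\le b$ and $a\le0\le b$, then $\bar f\le b$, $m\ge a$ and $\mu(f)\ge a$. When $\Gt>0$, it follows that
\begin{equation}\label{eq:crude}
\sigma_f^2\le\frac{\Var(f)}{\Gt},\qquad c_f\le\frac{b-a}{\Gt}.
\end{equation}

\section{Concentration Inequalities}\label{sec:ineq}

Sections~\ref{sec:hoef} and~\ref{sec:emp} give the Hoeffding-type inequality and an empirical version. Section~\ref{sec:bern} gives the Bernstein-type inequality, and Section~\ref{sec:sharp} the matching lower bounds. We state the theorems for the upper tail. The lower tail follows on replacing $f$ by $-f$.

\subsection{Hoeffding-Type Inequality}\label{sec:hoef}

Let $\kl(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ and
\[
k(s)=\inf_{0<p<1-s}\kl(p+s,p).
\]
This is the best exponent in \eqref{eq:H}. It is also the sharp form of Pinsker's inequality \citep{Vajda70,FHT03}. Let $\theta_*=1.5936\ldots$ be the positive root of $\theta=2(1-e^{-\theta})$, let $s_*=1-1/\theta_*\approx0.3725$, and put
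\[
r(s)=\begin{cases}e^{-k(s)},&0\le s\le s_*,\\[2pt]
e^{-k(s_*)}\,\dfrac{1-s}{1-s_*},&s_*\le s\le1.\end{cases}
\]
Lemma~\ref{lem:r} shows that $r(s)\le\min\{e^{-2s^2},1-s^2\}$.

\begin{thm}\label{thm:H}
Assume (A1)--(A2). Let $a\le f\le b$, where $a\le0\le b$ and $a<b$. For every $n\ge1$ and $s\in[0,1]$,
\[
P\big(\muh(f)-\mu(f)\ge(b-a)s\big)\le\big(1-\Gt+\Gt\,r(s)\big)^n\le\big(1-\Gt+\Gt e^{-2s^2}\big)^n .
\]
\end{thm}
The proof is in Appendix~\ref{app:H}.

For $\Gt=1$ the last bound is exactly \eqref{eq:H}. The condition $a\le0\le b$ only says that lost mass receives a value in $[a,b]$. The theorem remains true for any interval $[a,b]$ and any rule, even a data-dependent one, that gives the lost mass a value in that interval. This is because every such estimator is at most $b+\muh(f-b)$.

\begin{cor}\label{cor:H}
Assume (A1)--(A2), $\Gt>0$ and $|f|\le M$, where $M>0$. For every $n\ge1$ and $\eta>0$,
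\[
P\Bigg(|\muh(f)-\mu(f)|\ge M\sqrt{\frac{2\eta}{\max\{n\Gt-\eta,\ n\Gt/2\}}}\Bigg)\le2e^{-\eta}.
\]
\end{cor}
The proof is in Appendix~\ref{app:cor}.

\subsection{An Empirical Version}\label{sec:emp}

The next bound can be computed from the data. Let $\hat H_\tau=n^{-1}\#\{i:U_i\ge\tau\}$.

\begin{cor}\label{cor:emp}
Assume (A1)--(A2) and $|f|\le M$, where $M>0$. For every $n\ge1$ and $\eta>0$,
\[
P\Big(\sqrt{n\hat H_\tau}\,|\muh(f)-\mu(f)|\ge(2+\sqrt2)M\sqrt\eta\Big)\le3e^{-\eta}.
\]
\end{cor}
The proof is in Appendix~\ref{app:cor}. We make no optimality claim for this corollary.

\subsection{Bernstein-Type Inequality}\label{sec:bern}

\begin{thm}\label{thm:B}
Assume (A1)--(A2), and that $\sigma_f^2$ and $c_f$ are finite. For every $n\ge1$ and $u\in(0,1)$,
\begin{equation}\label{eq:Bu}
P\Big(\muh(f)-\mu(f)>\sqrt{2\sigma_f^2u}+c_fu\Big)\le(1-u)^n .
\end{equation}
Consequently, for every $\eta>0$,
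\begin{equation}\label{eq:Beta}
P\Bigg(\muh(f)-\mu(f)>\sqrt{\frac{2\sigma_f^2\eta}{n}}+\frac{c_f\,\eta}{n}\Bigg)\le e^{-\eta}.
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:B}.

By \eqref{eq:crude}, the linear term is at most $(b-a)\eta/(n\Gt)$. However, $\sigma_f^2$ and $c_f$ can be finite when $\Gt=0$. Suppose that subjects enter a study at a constant rate until it closes, so that $C$ is uniform on $[0,\tau]$. Let $T=\min\{T^*,\tau\}$, where $T^*$ has a hazard rate bounded by $h$, and let $f(t,z)=t-\tau$. Then $\tau+\muh(f)$ is the area under the Kaplan--Meier curve $\hat S_n$, held constant after the last observation. Here
\[
\Gamma(dt)=\frac{\tau\,dt}{(\tau-t)^2},\qquad 0\le-m(t)\le\frac{h(\tau-t)^2}2,\qquad V(t)\le\frac{h(\tau-t)^3}3 ,
\]
so $\sigma_f^2\le h\tau^3/2$, $c_f\le h\tau^2$ and $c_{-f}\le\tau$. With probability at least $1-2e^{-\eta}$, the restricted mean survival time is therefore estimated with error
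\[
\Big|\int_0^\tau(\hat S_n-S)\,dt\Big|\le\tau\Big(\sqrt{\frac{h\tau\eta}{n}}+\frac{\max\{1,h\tau\}\,\eta}{n}\Big),
\]
although no subject is followed until $\tau$.

\subsection{Sharpness}\label{sec:sharp}

In the next theorem, a \emph{model} is a law of $(T,Z,C)$ satisfying (A1)--(A2) and $\Gt>0$, together with a function $0\le f\le1$.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1]$ and $s\in(0,s_*]$ there is a model with $\Gt=\gamma$ such that
\[
\lim_{n\to\infty}P\big(\muh(f)-\mu(f)\ge s\big)^{1/n}=1-\gamma+\gamma r(s).
\]
\item[(ii)] Let $A_0,A_1,A_2\ge0$ be constants such that, for all models, all $n$ and all $\eta>0$,
\[
P\Big(\muh(f)-\mu(f)>A_1\sigma_f\sqrt{\frac\eta n}+A_2\frac{\eta}{n\Gt}\Big)\le A_0e^{-\eta}.
\]
Then $A_1\ge\sqrt2$ and $A_2\ge1$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:sharp}. It uses only samples in which no mass is lost, so the lower bounds do not depend on how that mass is treated.

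\subsection{Discussion}

Theorem~2 of \citet{Goldberg19} bounds the absolute error by
\[
\frac{M}{\sqrt n\,H_\tau\hat G_\tau}\Big(3\sqrt{\frac\eta2}+\frac{D_o}2\Big)
\]
outside an event of probability $\frac92e^{-\eta}$. Here $\hat G_\tau=\hat G_n(\tau-)$ and $D_o$ is the constant of \citet{Bitouze99}. The radius in Corollary~\ref{cor:H} is at most $2M\sqrt{\eta/(n\Gt)}$, which is smaller for every sample because $H_\tau\hat G_\tau\le\sqrt{\Gt}$. The effective sample size rises from about $nS_\tau^2\Gt^4$ to $n\Gt$. Similarly, Corollary~\ref{cor:emp} replaces the factor $\hat H_\tau\hat G_\tau^2$ in his Theorem~5 by $\hat H_\tau^{1/2}$. The linear term in his Theorem~7 has order $M(\eta+D_o\sqrt\eta)/(nS_\tau^2\Gt^3)$, while ours is at most $2M\eta/(n\Gt)$.

One might expect \eqref{eq:H} and \eqref{eq:B} to hold with $n$ simply replaced by $n\Gt$. Both statements are false. For small $s$ we have $1-r(s)\le1-e^{-\kl(1/2+s,1/2)}=2s^2-\frac23s^4+O(s^6)$, so Theorem~\ref{thm:sharp}(i) rules out the bound $e^{-2n\Gt s^2}$ for small $\Gt$. Theorem~\ref{thm:sharp}(ii) shows that the classical constant $1/3$ must become $1$.

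\section{Application to Empirical Risk Minimization}\label{sec:erm}

Theorem~\ref{thm:B} can replace Bernstein's inequality in the standard argument for fast rates. Let $\F$ be a finite class of predictors, and let $L_f(t,z)$ be the bounded loss of $f\in\F$, with any response variable included in $Z$. Let $f_0$ minimize the risk $\mu(L_f)$ over $\F$, and let $\hat f_n$ minimize $\muh(L_f)$. Put $\ell_f=L_{f_0}-L_f$, so that the excess risk is $\mathcal E(f)=-\mu(\ell_f)$.

\begin{lem}\label{lem:erm}
Assume (A1)--(A2), and that $\sigma^2_{\ell_f}\le A\,\mathcal E(f)$ and $c_{\ell_f}\le c$ for all $f\in\F$. For every $n\ge1$ and $\eta>0$, with probability at least $1-e^{-\eta}$,
\[
\mathcal E(\hat f_n)\le\frac{2(A+c)(\eta+\log|\F|)}{n}.
\]
\end{lem}
The proof is in Appendix~\ref{app:erm}. If $0\le L_f\le B$ and the uncensored problem satisfies the usual condition $\Var(\ell_f)\le A'\mathcal E(f)$, then \eqref{eq:crude} allows $A=A'/\Gt$ and $c=2B/\Gt$.

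\section{Concluding Remarks}\label{sec:end}

We have found the optimal constants in Bernstein's inequality for the IPCW estimator, and the optimal exponent in Hoeffding's inequality for deviations $s\le s_*$. In both cases the worst censoring is the kind that removes subjects before any failure occurs.

Three questions remain. Theorem~\ref{thm:H} holds for $s>s_*$, but we do not know whether $r(s)$ can be lowered to $e^{-k(s)}$ there. We have no sharp bound with an estimated variance, of the kind considered by \citet{CP26}. Finally, our proofs use (A1), and do not cover the covariate-dependent censoring of \citet{ACP22}.

\appendix
\section{Proofs}

We use the following \emph{envelope principle} twice. Let $\phi$ be continuous on an interval. Suppose that for each interior point $w$ there is a differentiable function $\psi\le\phi$, defined near $w$, with $\psi(w)=\phi(w)$ and $\psi'(w)\ge0$. Then the right Dini derivatives of $\phi$ are nonnegative, so $\phi$ is nondecreasing.

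\subsection{A Backward Recursion}\label{app:rec}

\paragraph{Rounding the censoring times.}
Take a grid $0=t_1<\dots<t_J<\tau$, and set $t_0=-1$ and $t_{J+1}=\tau$. For $0\le t\le t_J$, let $\lceil t\rceil$ be the smallest grid point that is at least $t$. Replace $C$ by $C'=\lceil C\rceil$ if $C\le t_J$, and by $C'=\infty$ otherwise. Then $P(C'>t_j)=G(t_j)$ for $j\le J$.

Consider a sequence of grids with $t_J\to\tau$ and mesh tending to zero. For each sample, eventually $\mathbf 1\{T_i\le C_l'\}=\mathbf 1\{T_i\le C_l\}$ for all $i,l$. Given the pairs $(T_i,Z_i)$, the estimator depends only on these indicators, because the factors in \eqref{eq:est} telescope between consecutive values of the $T_i$. Hence the rounded estimator differs from $\muh(f)$ with probability tending to zero. It therefore suffices to prove a tail bound for the rounded estimator along one such sequence.

\paragraph{The stages.}
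Fix a grid. For $0\le j\le J$ put $G_j=G(t_j)$, $S_j=S(t_j)$ and $m_j=E[f\mid T>t_j]$. Thus $G_0=S_0=1$ and $m_0=\mu(f)$. Let
\[
g_j=G_j/G_{j-1}\quad(j\ge1),\qquad \pi_j=P(T>t_{j+1}\mid T>t_j),
\]
so that $\pi_J=0$. Let $\nu_j$ be the law of $f(T,Z)$ given $t_j<T\le t_{j+1}$; if this event is null, let $\nu_j$ be the point mass at $m_j$. Then
\begin{equation}\label{eq:mean}
m_j=\pi_jm_{j+1}+(1-\pi_j)\int y\,\nu_j(dy),
\end{equation}
where the first term is absent for $j=J$.

We allow lost mass to have any fixed value $y_0$. Let $X_{j,n}$ be the estimator computed from $n$ independent subjects drawn conditionally on $\{T>t_j,\,C'>t_j\}$. For $j\ge1$, let $X^-_{j,n}$ be the estimator when the conditioning is on $\{T>t_j,\,C'\ge t_j\}$. Both equal $y_0$ for $n=0$. The rounded estimator is $X_{0,n}$.

We say that a function $\varphi\ge0$ \emph{bounds} $X_j$ if
\[
P(X_{j,n}\ge x)\le\varphi(x)^n\qquad\text{for all $n\ge1$ and all real $x$},
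\]
and likewise for $X_j^-$. A pointwise infimum of bounds is again a bound.

\begin{lem}\label{lem:rec}
\begin{enumerate}
\item[(i)] If $j\ge1$ and $\varphi$ bounds $X_j$, then $1-g_j+g_j\varphi$ bounds $X_j^-$.
\item[(ii)] Let $\theta\ge0$. If $Ke^{-\theta x}$ bounds $X_{j+1}^-$, then
\[
\Big\{\pi_jK+(1-\pi_j)\int e^{\theta y}\nu_j(dy)\Big\}e^{-\theta x}
\]
bounds $X_j$. For $j=J$ this conclusion needs no hypothesis.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The number $N$ of subjects not censored at $t_j$ is binomial with parameters $n$ and $g_j$. They share the whole mass equally. Given $N$, the variable $X^-_{j,n}$ therefore has the law of $X_{j,N}$. With $0^0=1$,
\[
P(X^-_{j,n}\ge x)\le E\varphi(x)^N=\big(1-g_j+g_j\varphi(x)\big)^n .
\]

(ii) Every subject with $T\le t_{j+1}$ is an observed failure of mass $1/n$. Let $\Sigma$ be the sum of their values of $f$, and let $N$ be the number of other subjects. Given $(\Sigma,N)$, the variable $nX_{j,n}-\Sigma$ has the law of $NX^-_{j+1,N}$. For $N\ge1$, the hypothesis at the level $(nx-\Sigma)/N$ gives
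\[
P(X_{j,n}\ge x\mid\Sigma,N)\le K^Ne^{\theta\Sigma-n\theta x}.
\]
This also holds for $N=0$, when the left side is $\mathbf 1\{\Sigma\ge nx\}$. Finally, $K^Ne^{\theta\Sigma}$ is a product of $n$ i.i.d.\ factors, each with mean $\pi_jK+(1-\pi_j)\int e^{\theta y}\nu_j(dy)$.
\end{proof}

Part (ii) is Chernoff's argument with a tail bound in place of a moment generating function. Induction on tail bounds and log-concave majorants are familiar from martingale inequalities; see \citet{Bentkus04}. The remaining work is to find families of bounds that survive both steps of the lemma without loss.

\subsection{Proof of Theorem~\ref{thm:H}}\label{app:H}

For $\theta>0$ define
\[
p(\theta)=\frac1\theta-\frac1{e^\theta-1},\qquad \chi(\theta)=\log\frac{e^\theta-1}{\theta}-\theta p(\theta),
\]
with $p(0)=1/2$ and $\chi(0)=0$. The parametrization of $k$ in the next proof is equivalent to that of \citet{FHT03}.

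\begin{lem}\label{lem:r}
The function $r$ is concave and continuously differentiable on $[0,1]$, and smooth on $[0,s_*]$ and on $[s_*,1]$. It satisfies $r(0)=1$ and $r(s)\le\min\{e^{-2s^2},1-s^2\}$. The function $\theta_s=-r'(s)/r(s)$ increases strictly on $[0,1)$ from $\theta_0=0$, and
\begin{equation}\label{eq:chi}
\log r(s)+s\theta_s\ge\chi(\theta_s).
\end{equation}
\end{lem}

\begin{proof}
Differentiation shows that $\chi(\theta)$ is the maximum over $p\in[0,1]$ of $\log\{1+p(e^\theta-1)\}-\theta p$, attained at $p=p(\theta)$. Hence, with $p=p(\theta)$,
\[
\chi'(\theta)=\frac{pe^\theta}{1+p(e^\theta-1)}-p=\theta p(1-p),\qquad
\chi''(\theta)=p(1-p)+\theta(1-2p)p' .
\]
Now $p(\theta)$ and $-p'(\theta)$ are the mean and variance of the density proportional to $e^{-\theta y}$ on $[0,1]$. Thus $p\le1/2$ and $0<-p'\le p(1-p)$. The equation for $\theta_*$ gives $p(\theta_*)=\chi'(\theta_*)=s_*$. On $[0,\theta_*]$ we therefore have
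\[
0\le\theta(1-2p)\le\theta_*(1-2s_*)=2-\theta_*<1,
\]
and so $0<\chi''\le1/4$.

The formula $\kl(x,p)=\sup_\theta[\theta x-\log\{1+p(e^\theta-1)\}]$ shows that $\kl(p+s,p)\ge\theta s-\chi(\theta)$ for all $p$. Equality holds when $p=p(\theta)$ and $s=\chi'(\theta)$. Hence, on $[0,s_*]$, the function $\theta_s=k'(s)$ is the inverse of $\chi'$, and \eqref{eq:chi} is an equality. On this interval $\theta_s'\ge4$, so $r''=r(\theta_s^2-\theta_s')<0$.

On $[s_*,1)$ the function $r$ is linear and $\theta_s=1/(1-s)$. The two expressions for $\theta_s$ agree at $s_*$, so $r$ is concave and continuously differentiable. The difference of the two sides of \eqref{eq:chi} has derivative $\theta_s'\{s-\chi'(\theta_s)\}$. For $\theta=\theta_s\ge\theta_*$,
\[
s-\chi'(\theta)=1-\frac1\theta-\theta p(1-p)=\frac1{e^\theta-1}\Big(\frac{\theta}{1-e^{-\theta}}-2\Big)\ge0 .
\]
This proves \eqref{eq:chi}. On both intervals $\theta_s\ge\max\{4s,\,2s/(1-s^2)\}$, and integration gives the two upper bounds on $r$.
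\end{proof}

Put $p_s=p(\theta_s)$ for $s<1$, and $p_1=0$. This function is continuous and decreasing, and it is smooth on $[0,s_*]$ and on $[s_*,1]$. For $\gamma\in(0,1)$, $s,m\in[0,1]$ and real $x$, define
\[
R=1-\gamma+\gamma r(s),\quad \lambda=-\frac{\gamma r'(s)}R,\quad \alpha=\lambda(x-s-p_s),\quad\beta=\lambda(m-p_s),
\]
and
\[
\rho_s(x;m,\gamma)=Re^{-\alpha}(1+\beta),\qquad \rho(x;m,\gamma)=\min_{0\le s\le1}\rho_s(x;m,\gamma).
\]
The two parts of the next lemma handle failures and censorings, respectively.

\begin{lem}\label{lem:family}
\begin{enumerate}
\item[(i)] $\rho_s(y;y,\gamma)\ge1$ for all $y\in[0,1]$. In particular, $1+\beta>0$.
\item[(ii)] For $x\le1$ and $0<g\le1$, we have $1-g+g\rho(x;m,\gamma)\le\rho(x;m,g\gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By continuity we may take $0<s<1$. Write $r=r(s)$, $\theta=\theta_s$, and
\[
\xi=\theta(y-s-p_s),\qquad L=r\{1+\theta(y-p_s)\}.
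\]
Convexity of the exponential and \eqref{eq:chi} give
\[
L=\frac{r\theta}{e^\theta-1}\{1+y(e^\theta-1)\}\ge\frac{r\theta}{e^\theta-1}e^{\theta y}\ge e^\xi .
\]
Concavity of $r$ gives $L=r\xi+r-sr'\ge r\xi+1$.

Let $w=\gamma r/R\in(0,1)$. Then $\lambda=w\theta$ and $1/\gamma=r/w+1-r$. The assertion is $1-\gamma+\gamma L\ge e^{w\xi}$, or equivalently
\[
L-1\ge h(w):=r\xi\int_0^1e^{w\xi z}dz+(1-r)(e^{w\xi}-1).
\]
The two lower bounds on $L$ say that $L-1\ge\max\{h(0),h(1)\}$. Moreover,
\[
e^{-w\xi}h'(w)=r\xi^2\int_0^1ze^{-w\xi(1-z)}dz+(1-r)\xi .
\]
This is nonnegative if $\xi\ge0$, and increasing in $w$ if $\xi<0$. In either case the maximum of $h$ on $[0,1]$ is at an endpoint, which proves (i).

(ii) We must show that $(1-\rho)/\gamma$ is nondecreasing in $\gamma$. By the envelope principle, it suffices to prove
\begin{equation}\label{eq:goal}
\gamma\,\partial_\gamma\log\rho_s\le1-1/\rho_s
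\end{equation}
at a minimizing $s$. Since $\gamma\partial_\gamma R=R-1$ and $\gamma\partial_\gamma\lambda=\lambda/R$,
\[
\gamma\,\partial_\gamma\log\rho_s=1-\frac{1+\alpha(1+\beta)}{R(1+\beta)} .
\]
Thus \eqref{eq:goal} is equivalent to
\begin{equation}\label{eq:goal2}
e^\alpha\le1+\alpha(1+\beta).
\end{equation}
This is clear if $\alpha=0$. Assume that $\alpha\ne0$, so that $s>0$ and $\lambda>0$.

Primes now denote derivatives in $s$, one-sided at $s_*$ and at $1$. We have $\lambda'=\lambda^2-\gamma r''/R>0$ and
\[
\partial_s\log\rho_s=\frac{\lambda'}\lambda\Big(\frac{\kappa\beta}{1+\beta}-\alpha\Big),\qquad
\kappa=1+\frac{\lambda^2p_s'}{\lambda'}=\frac{(1/\lambda-p_s)'}{(1/\lambda)'} .
\]
Since $p_s'\le0$, we have $\kappa\le1$. Also $\kappa\ge0$, because
\[
\frac1\lambda-p_s=\frac{1-\gamma}{\gamma|r'(s)|}+\frac1{e^{\theta_s}-1}
\]
is nonincreasing by Lemma~\ref{lem:r}.

If $\alpha>0$, then $s<1$, since at $s=1$ we have $\alpha=\lambda(x-1)\le0$. The right derivative at the minimizer is nonnegative, so $0<\alpha\le\kappa\beta/(1+\beta)$. If $\alpha<0$, the left derivative gives $\kappa\beta/(1+\beta)\le\alpha<0$. In both cases $\alpha$ lies between $0$ and $\beta/(1+\beta)<1$. Hence $1/(1-\alpha)$ lies between $1$ and $1+\beta$, and $\alpha$ and $\beta$ have the same sign. Therefore
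\[
e^\alpha\le\frac1{1-\alpha}=1+\frac\alpha{1-\alpha}\le1+\alpha(1+\beta),
\]
which is \eqref{eq:goal2}.
\end{proof}

We now prove the theorem. There is nothing to prove if $\Gt=0$. After an affine change of scale, $f$ and $y_0$ take values in $[0,1]$, and so do all the stage variables. Fix $0<\gamma<\Gt$ and a grid. Put $\gamma_j=\gamma/G_j\in(0,1)$, so that $\gamma_j=g_{j+1}\gamma_{j+1}$. We show by backward induction that $\rho(\cdot\,;m_j,\gamma_j)$ bounds $X_j$.

Fix $j$ and $s$, and write $\rho_s(x;m,\gamma_j)=K(m)e^{-\lambda x}$. The function $K$ is affine, and $K(y)\ge e^{\lambda y}$ on $[0,1]$ by Lemma~\ref{lem:family}(i). If $j<J$, the induction hypothesis and Lemmas~\ref{lem:rec}(i) and~\ref{lem:family}(ii) give, for $x\le1$,
\[
P(X^-_{j+1,n}\ge x)^{1/n}\le1-g_{j+1}+g_{j+1}\rho(x;m_{j+1},\gamma_{j+1})\le K(m_{j+1})e^{-\lambda x}.
\]
For $x>1$ the probability is zero, so $K(m_{j+1})e^{-\lambda x}$ bounds $X^-_{j+1}$. By \eqref{eq:mean},
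\[
\pi_jK(m_{j+1})+(1-\pi_j)\int e^{\lambda y}\nu_j(dy)\le K(m_j).
\]
This also holds for $j=J$, without the first term. Lemma~\ref{lem:rec}(ii) now shows that $\rho_s(\cdot\,;m_j,\gamma_j)$ bounds $X_j$. Minimizing over $s$ gives both the base case and the induction step.

Finally, take $j=0$ and $x=\mu(f)+s$. Then $\alpha=\beta$, so
\[
\rho_s(x;\mu(f),\gamma)=Re^{-\beta}(1+\beta)\le1-\gamma+\gamma r(s).
\]
Refine the grid as in Appendix~\ref{app:rec}, and let $\gamma\uparrow\Gt$. \qed

\subsection{Proofs of Corollaries~\ref{cor:H} and~\ref{cor:emp}}\label{app:cor}

Let $\Delta=|\muh(f)-\mu(f)|$, so that $\Delta\le2M$. By Lemma~\ref{lem:r}, $1-r(s)\ge\max\{s^2,\,2s^2/(1+2s^2)\}$. Theorem~\ref{thm:H}, applied to $f$ and $-f$, gives for all $s\ge0$
\[
P(\Delta\ge2Ms)\le2\exp\Big(-n\Gt\max\Big\{s^2,\frac{2s^2}{1+2s^2}\Big\}\Big).
\]
Corollary~\ref{cor:H} follows by taking $s^2=\eta/(n\Gt)$ or, when $\eta<n\Gt$, $2s^2=\eta/(n\Gt-\eta)$.

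By \eqref{eq:B}, with probability at least $1-e^{-\eta}$,
\[
n\hat H_\tau\le nH_\tau+\sqrt{2nH_\tau\eta}+\eta/3\le\big(\sqrt{n\Gt}+\sqrt{\eta/2}\big)^2 .
\]
With probability at least $1-2e^{-\eta}$ we have $\sqrt{n\Gt}\,\Delta<2M\sqrt\eta$. This follows from Corollary~\ref{cor:H} if $\Gt>0$, and is trivial otherwise. On both events, $(n\hat H_\tau)^{1/2}\Delta<2M\sqrt\eta+2M\sqrt{\eta/2}$. This is Corollary~\ref{cor:emp}. \qed

\subsection{Proof of Theorem~\ref{thm:B}}\label{app:B}

We begin with an elementary inequality. Write $\zeta_+=\max\{\zeta,0\}$.

\begin{lem}\label{lem:elem}
If $0<u<1$ and $0<q\le\frac{1-u}{1+u}(1-\zeta_+)$, then
\[
e^\zeta\le Q:=1+(1-u)\zeta+\frac{\{u+(1-u)\zeta\}^2}{2q}-\frac{qu^2}2 .
\]
\end{lem}

\begin{proof}
The hypothesis forces $\zeta<1$. Since $Q$ decreases in $q$, we may take $q$ equal to its upper bound. If $\zeta\ge0$, expanding the square gives
\[
Q=1+\zeta+\frac{u^2}2\Big(\frac1q-q\Big)+\frac{u^2\zeta+(1-u^2)\zeta^2/2}{1-\zeta}\ge1+\zeta+\frac{\zeta^2}{2(1-\zeta)}\ge e^\zeta .
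\]

If $\zeta\le0$, then $q=(1-u)/(1+u)$. Put $w=2u/(1-u^2)$ and $\omega=\zeta+w\le w$. Then
\[
Q=q\,\Pi(\omega),\qquad \Pi(\omega)=1+(1-u^2)\omega+\tfrac12(1+u)^2\omega^2 .
\]
We need $\Pi(\omega)e^{-\omega}\ge e^{-w}/q$. The quadratic
\[
\Pi'-\Pi=-u^2+2u(1+u)\omega-\tfrac12(1+u)^2\omega^2
\]
has roots $\omega_\pm=(2\pm\sqrt2)u/(1+u)$, and $0<\omega_-<u<w$. So $\Pi(\omega)e^{-\omega}$ decreases, then increases, then decreases. Its minimum over $(-\infty,w]$ is at $\omega_-$ or at $w$. The point $w$ corresponds to $\zeta=0$, which was treated above. On $[0,\omega_-]$ we have $\Pi\ge1$ and $\Pi'-\Pi\ge-u^2$. Hence $\log\Pi(\omega_-)-\omega_-\ge-u^2\omega_-\ge-u^3$. This suffices, because
\[
w+\log q=2\sum_{l\ge1}\Big(1-\frac1{2l+1}\Big)u^{2l+1}\ge\frac43u^3 .\qedhere
\]
\end{proof}

Let $m<B$ and $v>0$. Define $\varphi(x;m,v,B)$ to be $1$ for $x\le m$ and $0$ for $x>B$. For $m<x\le B$, let $\varphi=1-u$, where $u\in(0,1)$ solves
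\begin{equation}\label{eq:u}
x=m+\sqrt{2vu}+(B-m)u .
\end{equation}
The right side is concave and increasing in $u$. Hence $\varphi$ is positive, concave and differentiable on $(-\infty,B]$, with $\varphi'(m)=0$. For $\theta\ge0$ put
\[
K_\theta(m,v,B)=\max_x\varphi(x;m,v,B)e^{\theta x}
=\max_{0\le u\le1}(1-u)\exp\big(\theta\min\{B,\,m+\sqrt{2vu}+(B-m)u\}\big).
\]
The last expression also defines $K_\theta$ at $v=0$. It is continuous in $(m,v)$ and nondecreasing in $v$. Taking tangents to the concave function $\log\varphi$, and letting $\theta\to\infty$ when $x>B$, we obtain
\begin{equation}\label{eq:dual}
\varphi(x;m,v,B)=\inf_{\theta\ge0}K_\theta(m,v,B)e^{-\theta x}.
\end{equation}

\begin{lem}\label{lem:mix}
Let $m<B$, $v>0$ and $\pi\in[0,1]$. Let $\nu$ be a probability measure on a bounded subset of $(-\infty,B)$. Define $\tilde m$ and $\tilde v$ by
\[
\tilde m=\pi m+(1-\pi)\int y\,d\nu,\qquad \tilde v+\tilde m^2=\pi(v+m^2)+(1-\pi)\int y^2d\nu .
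\]
Then, for every $\theta\ge0$,
\[
\pi K_\theta(m,v,B)+(1-\pi)\int e^{\theta y}d\nu\le K_\theta(\tilde m,\tilde v,B).
\]
\end{lem}

\begin{proof}
By continuity we may assume that $\theta>0$ and $\pi>0$. Let $(m_w,v_w)$ be the value of $(\tilde m,\tilde v)$ at $\pi=e^{-w}$, $w\ge0$. Then $m_w<B$ and $v_w\ge e^{-w}v>0$. With a dot for $d/dw$,
\[
\dot m_w=\int(y-m_w)\,d\nu,\qquad \dot v_w=\int(y-m_w)^2d\nu-v_w .
\]
It suffices to show that $e^w\{K_\theta(m_w,v_w,B)-\int e^{\theta y}d\nu\}$ is nondecreasing.

Fix $w$ and drop the subscript. Let $x$ maximize $\varphi(x)e^{\theta x}$. Since $\varphi'(m)=0$, we have $m<x\le B$. By the envelope principle, it is enough to prove, with this $x$ held fixed, that
\begin{equation}\label{eq:drift}
\varphi+\dot\varphi\ge\int e^{\theta(y-x)}\nu(dy).
\end{equation}

Let $u$ solve \eqref{eq:u}, and put
\[
\lambda=-\partial_x\varphi=\frac1{\sqrt{v/(2u)}+B-m},\qquad q=1-\lambda(B-m)=\lambda\sqrt{\frac v{2u}}>0 .
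\]
Substitution and implicit differentiation in \eqref{eq:u} give
\[
\lambda(x-m)=(1+q)u,\qquad\partial_m\varphi=\lambda(1-u),\qquad\partial_v\varphi=\frac{\lambda^2}{2q},\qquad v\,\partial_v\varphi=qu .
\]
Therefore, with $z=\lambda(y-m)$,
\begin{equation}\label{eq:integrand}
\varphi+\dot\varphi=\int\Big\{1-(1+q)u+(1-u)z+\frac{z^2}{2q}\Big\}\nu(dy).
\end{equation}
Set $\zeta=\lambda(y-x)/(1-u)$, so that $z=(1+q)u+(1-u)\zeta$. Expansion shows that the integrand in \eqref{eq:integrand} is the quantity $Q$ of Lemma~\ref{lem:elem}. Since $\max\{x,y\}\le B$,
\[
(1+q)u+(1-u)\zeta_+\le\lambda(B-m)=1-q ,
\]
which rearranges to the hypothesis of that lemma. So the integrand is at least $e^\zeta$.

If $x<B$, maximality of $x$ gives $\theta=\lambda/(1-u)$. If $x=B$, it gives $\theta\ge\lambda/(1-u)$, and then $y-x<0$. In both cases $\zeta\ge\theta(y-x)$, which proves \eqref{eq:drift}.
\end{proof}

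We now prove the theorem, with $y_0=0$. Fix $\eps>0$. The function $m(\cdot)$ is bounded and right-continuous, and $\Gamma$ is finite on compact subsets of $[0,\tau)$. By dominated convergence, the grids in Appendix~\ref{app:rec} can be chosen so that each satisfies
\begin{equation}\label{eq:grid}
\int_{[0,t_J]}|m(\lceil t\rceil)-m(t)|\,\Gamma(dt)<\eps .
\end{equation}
Fix such a grid. For $l\ge1$ let $\Gamma_l=1/G_l-1/G_{l-1}$, the $\Gamma$-measure of $(t_{l-1},t_l]$. Let $V_j=S_j\Var(f\mid T>t_j)$, and define for $0\le j\le J$
\[
B_j=G_j\Big(\mu(f)+c_f+\eps+\sum_{l=1}^jm_l\Gamma_l\Big),\qquad
v_j=\frac1{S_j}\Big\{V_j+G_j\Big(\eps+\sum_{l=j+1}^JV_l\Gamma_l\Big)\Big\}>0 .
\]
We record three properties of these numbers.

First, let $b_j=\max\{0,\sup_{t>t_j,\,z}f(t,z)\}$. Letting $t\downarrow t_j$ in \eqref{eq:c}, or taking $t=0$ when $j=0$, gives $b_j/G_j\le\mu(f)+c_f+\int_{[0,t_j]}m\,d\Gamma$. Hence $b_j<B_j$ by \eqref{eq:grid}. The variables $X_{j,n}$ and $X^-_{j,n}$, the mean $m_j$, and the support of $\nu_j$ are all bounded above by $b_j$.

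Second, for $j<J$,
\begin{equation}\label{eq:Brec}
B_j-m_{j+1}=\frac{B_{j+1}-m_{j+1}}{g_{j+1}} ,
\end{equation}
and in particular $B_j\ge B_{j+1}$.

Third, the definition of $v_j$ gives $S_jv_j-V_j=S_{j+1}v_{j+1}/g_{j+1}-V_{j+1}$ for $j<J$. Divide by $S_j$ and add the identity
\[
\frac{V_j}{S_j}+m_j^2=\pi_j\Big(\frac{V_{j+1}}{S_{j+1}}+m_{j+1}^2\Big)+(1-\pi_j)\int y^2d\nu_j
\]
for $E[f^2\mid T>t_j]$. The result is
\begin{equation}\label{eq:vrec}
v_j+m_j^2=\pi_j\Big(\frac{v_{j+1}}{g_{j+1}}+m_{j+1}^2\Big)+(1-\pi_j)\int y^2d\nu_j .
\end{equation}

We claim that $\varphi(\cdot\,;m_j,v_j,B_j)$ bounds $X_j$. For $j=J$, Lemma~\ref{lem:mix} with $\pi=0$ gives
\[
\int e^{\theta y}d\nu_J\le K_\theta(m_J,V_J/S_J,B_J)\le K_\theta(m_J,v_J,B_J).
\]
The claim then follows from Lemma~\ref{lem:rec}(ii) and \eqref{eq:dual}.

Suppose that the claim holds for $j+1$, and write $g=g_{j+1}$. Equation \eqref{eq:u} is unchanged when $(u,v,B-m)$ is replaced by $(gu,\,v/g,\,(B-m)/g)$. By \eqref{eq:Brec}, for $x\le B_{j+1}$,
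\[
1-g+g\,\varphi(x;m_{j+1},v_{j+1},B_{j+1})=\varphi(x;m_{j+1},v_{j+1}/g,B_j).
\]
Since $X^-_{j+1,n}\le B_{j+1}$, Lemma~\ref{lem:rec}(i) shows that the function on the right bounds $X^-_{j+1}$. So does $K_\theta(m_{j+1},v_{j+1}/g,B_j)e^{-\theta x}$, for every $\theta\ge0$. Lemmas~\ref{lem:rec}(ii) and~\ref{lem:mix}, with \eqref{eq:mean} and \eqref{eq:vrec}, show that $K_\theta(m_j,v_j,B_j)e^{-\theta x}$ bounds $X_j$. Now \eqref{eq:dual} completes the induction.

We have $B_0-m_0=c_f+\eps$. Since $V$ is nonincreasing, $v_0\le\sigma_f^2+\eps$. The claim for $j=0$ therefore gives
\[
P\Big(X_{0,n}\ge\mu(f)+\sqrt{2(\sigma_f^2+\eps)u}+(c_f+\eps)u\Big)\le(1-u)^n .
\]
Refining the grid replaces $X_{0,n}$ by $\muh(f)$, and letting $\eps\downarrow0$ gives \eqref{eq:Bu}. Taking $u=1-e^{-\eta/n}\le\eta/n$ gives \eqref{eq:Beta}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $T=\tau$, let $Z\in\{0,1\}$ have mean $p\in(0,1)$, and let $f(t,z)=z$. Independently, let $C=2\tau$ with probability $\gamma$ and $C=0$ otherwise. Then $\Gt=\gamma$ and $\sigma_f^2=p(1-p)/\gamma$. If any subject is uncensored, $\muh(f)$ is the average of the uncensored $Z_i$.

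Fix $x\in(p,1)$. The event $\sum_i\delta_i(Z_i-x)>0$ implies $\muh(f)>x$. Its summands are i.i.d.\ and bounded, have negative mean, and are positive with positive probability. For such variables $W_i$, Cram\'er's theorem \citep[Theorem 2.2.3]{DZ98} gives $P(\sum_{i\le n}W_i>0)^{1/n}\to\inf_\theta Ee^{\theta W_1}$. Hence
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}P(\muh(f)>x)^{1/n}\ge1-\gamma+\gamma e^{-\kl(x,p)} .
\end{equation}

(i) Take $p=p_s$ and $x=p_s+s$. By the proof of Lemma~\ref{lem:r}, $x<1$ and $\kl(x,p)=k(s)$. So \eqref{eq:lower} matches the upper bound of Theorem~\ref{thm:H}.

(ii) Take $\eta=nz$ with $z>-\log(1-\gamma+\gamma e^{-\kl(x,p)})$. The assumed inequality is compatible with \eqref{eq:lower} only if
\[
x-p\le A_1\sqrt{p(1-p)z/\gamma}+A_2z/\gamma .
\]
Let $z$ decrease to its lower limit, and then let $\gamma\downarrow0$. This gives
\[
x-p\le A_1\sqrt{p(1-p)h}+A_2h,\qquad h=1-e^{-\kl(x,p)} .
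\]
Letting $p\downarrow0$ and $x\uparrow1$ yields $A_2\ge1$. For $p=1/2$ and $x\downarrow1/2$ we have $h\sim2(x-p)^2$, which yields $A_1\ge\sqrt2$. \qed

\subsection{Proof of Lemma~\ref{lem:erm}}\label{app:erm}

Put $z=(\eta+\log|\F|)/n$. By \eqref{eq:Beta} and a union bound, with probability at least $1-e^{-\eta}$ every $f\in\F$ satisfies
\[
\muh(\ell_f)+\mathcal E(f)\le\sqrt{2A\,\mathcal E(f)z}+cz\le\tfrac12\mathcal E(f)+(A+c)z .
\]
Apply this to $f=\hat f_n$, for which $\muh(\ell_f)\ge0$. \qed

\end{document}
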